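# QUORUM: RANDOM STATE SAMPLES PRESERVE THE EQUILIBRIA OF GENERAL-SUM MARKOV GAMES WITH BOUNDED TRANSITION DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many states does it take to carry the equilibria of a general-sum Markov game? We consider finite $N$-player discounted games whose transition and initial distributions have density at most $C$ with respect to one common distribution. Rewards are arbitrary in $[0,1]$. With joint action set $\mathcal A$, a random sample of $\tilde O\big(NC^2\log^2|\mathcal A|/(\varepsilon^4(1-\gamma)^4)\big)$ states suffices, however large the game is. With high probability, *every* Markov perfect equilibrium of the sampled game lifts to an $\varepsilon$-Markov perfect equilibrium of the ground game with the same payoffs up to $\varepsilon$. Every ground equilibrium payoff is matched in the sample in the same sense. The exponent of $C$ is optimal among abstractions that keep a subset of the states and reweight transitions. Partitions that copy strategies can need $2^{\Omega(C)}$ classes for all their equilibria to lift. For fixed $C$, discount, accuracy and numbers of players and actions, we obtain a randomized linear-time algorithm for approximate stationary Nash equilibria, a problem that is PPAD-hard without the density bound. With the same parameters fixed, randomized polynomial time suffices even when the bound holds only for unilateral deviations from one unknown equilibrium.

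## 1 INTRODUCTION

An abstraction is useful if it is small, can be built before the game is solved, and lets the user trust whatever equilibrium a solver finds in it. These demands matter most in general-sum games, where computing a stationary equilibrium is PPAD-hard even at constant accuracy and discount (Daskalakis et al., 2023; Jin et al., 2023).

STRATA (Anonymous, 2027) gives conditions on a state partition under which an abstract equilibrium transfers to an $N$-player ground game. It observes that the conditions are needed only along unilateral deviations from the profile in use. Its refinement loop enforces them, but has no bound on the number of classes and may return the whole game. We ask when all three demands can be met together.

For one agent with suitably regular transition densities, Rust (1997) met them by sampling. One draws a few states, solves the problem on those, and plays elsewhere by one-step lookahead. His proof rests on contraction, and general-sum games have none.

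The method itself also breaks. Suppose a firm enters a market only if it expects cooperation in the states that follow, and each of those states has a cooperative and a hostile equilibrium. The sampled game may select cooperation while lookahead selects hostility at the unsampled states. Entry is then a mistake. A correct lift must choose among stage equilibria at all unseen states so as to honor the expectations formed at every state. The solver also sees the sample before choosing its equilibrium, and may exploit accidents of the draw. We show that both difficulties can be overcome.

**Contributions.** Let $C$ bound the density of the transition and initial distributions.

1. A random sample whose size is polynomial in $C$, $N$, $\log|\mathcal A|$, $1/(1-\gamma)$ and $1/\varepsilon$ approximately preserves stationary equilibria and their payoffs in both directions (Theorem 1). Its size does not depend on the number of ground states.
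2. The size is quadratic in $C$ up to logarithms, and no reweighted subset of states does better in general. Partitions can need exponentially many classes (Propositions 2 and 3).
3. The lift is explicit. It runs a calibration loop whose number of rounds is independent of the number of states (§4).
4. With all parameters other than the number of states fixed, approximate stationary Nash equilibria are computable in randomized linear time (Theorem 4). Randomized polynomial time suffices under the profile-relative form of the density bound (Theorem 5).

## 2 PRELIMINARIES

A Markov game $G$ has $N$ players, a finite state set $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$ with $A=\max_i|\mathcal A_i|$, rewards $r(s,a)\in[0,1]^N$, kernel $P$, discount $\gamma<1$ and initial distribution $\mu_0$. Profiles are stationary and product. Values are normalized:
$$V^\pi(s)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1]^N .$$
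We write $|\cdot|$ for the sup-norm on $\mathbb R^N$ and $pf=\sum_s p(s)f(s)$. The *payoff* of $\pi$ is $J(\pi)=\mu_0V^\pi$, and its action values are $Q^\pi=(1-\gamma)r+\gamma PV^\pi$. A profile is an *$\varepsilon$-MPE* (Markov perfect equilibrium) if no player gains more than $\varepsilon$ by any deviation from any state. An exact MPE always exists (Fink, 1964).

**Definition 1 (Spread).** The *rows* of $G$ are $\mu_0$ and the distributions $P(\cdot|s,a)$. An *envelope* is a function $w:\mathcal S\to[0,\infty)$ with $p\le w$ for every row $p$. Its *mass* is $C=\sum_s w(s)$. The *spread* $C(G)$ is the least mass of an envelope.

Thus every row has density at most $C$ with respect to $w/C$, and $1\le C(G)\le|\mathcal S|$. We write $w(B)=\sum_{s\in B}w(s)$ and use $0/0=0$. The spread is small in several familiar cases, where the $+1$ accounts for $\mu_0$:

- If $P(s'|s,a)\le B/|\mathcal S|$, then $C(G)\le B+1$.
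- Suppose the state has a $k$-valued core with arbitrary dynamics, and the other variables are redrawn with density at most $B$ relative to a law determined by the new core. Then $C(G)\le kB+1$.
- If the kernel has rank $d$, then $C(G)\le d+1$. Indeed, choose $d$ kernel rows spanning the largest volume. By Cramer's rule every kernel row is a combination of them with coefficients in $[-1,1]$, so their sum dominates it.

**Stage games.** Given continuations $q(s,a)\in[0,1]^N$ and a product mixed action $x$, let
$$u_s(x;q)=\mathbb E_{a\sim x}\big[(1-\gamma)r(s,a)+\gamma q(s,a)\big],$$
$$\mathrm{reg}_s(x;q)=\max_{i,a_i}\big[u_{s,i}(a_i,x_{-i};q)-u_{s,i}(x;q)\big].$$
Let $\Xi_\xi$ be the set of product mixed actions whose probabilities are multiples of $1/\lceil NA/\xi\rceil$. Every $x$ has a *neighbor* $x'\in\Xi_\xi$ with $\sum_i\mathrm{TV}(x_i,x_i')\le\xi$. We use the following fact throughout:

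**(L)** Changing $q(s,\cdot)$ by at most $t$, or replacing $x$ by a neighbor in $\Xi_t$, changes $u_s$ by at most $t$ and $\mathrm{reg}_s$ by at most $2t$.

## 3 A SAMPLING THEOREM FOR EQUILIBRIA

Fix an envelope $w$ of mass $C$ and $\varepsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $\kappa$, set
$$\eta=\Big\lceil\frac{100}{\varepsilon(1-\gamma)}\Big\rceil^{-1},\qquad \ell=\log\frac{2NC|\mathcal A|}{\eta\delta},\qquad M=\frac{\kappa^3NC\ell^2}{\eta^4}.$$

**Definition 2 (Sampled game).** Put each state $s$ in $X$ independently with probability $\rho(s)=\min\{1,Mw(s)\}$. Let $\mathcal R(X)$ consist of $\mu_0$ and the rows $P(\cdot|s,a)$ with $s\in X$. For such a row let
$$\tilde p(s)=p(s)\mathbf 1[s\in X]/\rho(s),\qquad \hat p=\tilde p/(\tilde p\mathbf 1).$$
The game $\hat G$ has states $X$, the actions, rewards and discount of $G$, and rows $\hat p$. Its kernel, values and payoffs carry hats.

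Given $w$, the construction reads only the entries of $G$ indexed by $X$, and it solves nothing.

**Theorem 1 (Transfer in both directions).** *With probability at least $1-\delta$, the game $\hat G$ is well defined,*
$$|X|\le 2MC=O\Big(\frac{NC^2\ell^2}{\varepsilon^4(1-\gamma)^4}\Big),$$
*and the following hold for all $\hat\varepsilon\in[0,1]$, with $\varepsilon'=\varepsilon+\hat\varepsilon/(1-\gamma)$.*

*(i) For every $\hat\varepsilon$-MPE $\hat\pi$ of $\hat G$, the procedure of §4 returns an $\varepsilon'$-MPE $\pi$ of $G$ with $|J(\pi)-\hat J(\hat\pi)|\le\varepsilon$. Moreover $|Q^\pi(s,a)-\hat Q^{\hat\pi}(s,a)|\le\varepsilon$ for all $s\in X$ and all $a$.*

*(ii) For every $\hat\varepsilon$-MPE $\pi$ of $G$, some $\varepsilon'$-MPE $\hat\pi$ of $\hat G$ has $|J(\pi)-\hat J(\hat\pi)|\le\varepsilon$.*

One sample serves all equilibria, so the solver may choose adversarially after seeing it. The equilibrium guarantee in (i) holds at every ground state, against unrestricted deviators. Since $\log|\mathcal A|\le N\log A$, the sample size is polynomial in the number of players.

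**What other abstractions need.** A partition with weights on each class induces an abstract game by averaging. Its profiles are lifted by copying the strategy of a class to the members of that class.

**Proposition 2 (Partitions).** *There is $c>0$ such that for every large even $K$, some two-player game with $\gamma=1/2$, $O(K)$ actions and $C(G)\le K+2$ has the following property. For every partition with fewer than $2^{cK}$ classes and any weights, the abstract game has an exact MPE whose copy is not a $\frac1{25}$-MPE of $G$.*

A *restriction* of $G$ is a game on a subset of the states, with the same actions, rewards and discount, each of whose rows is supported inside the support of the corresponding ground row. The sampled game is a restriction.

**Proposition 3 (The square is necessary).** *There is $c>0$ such that for every large $K$, some two-player game with $\gamma=1/2$, $O(K)$ actions and $C(G)\le2K+1$ has the following property. Every restriction with fewer than $cK^2$ states has an exact MPE whose payoff is more than $\frac1{400}$ from that of every $\frac1{400}$-MPE of $G$.*

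Table 1: Worst-case number of states, for two players, $\gamma=1/2$, small constant $\varepsilon$ and $O(C)$ actions.

| abstraction | requirement | states |
|---|---|---|
| partition, copied strategies | every equilibrium lifts | at least $2^{\Omega(C)}$ |
| best restriction | every equilibrium lifts with its payoff | $\Omega(C^2)$ |
| random sample | both parts of Theorem 1 | $O(C^2\log^2C)$ |

All proofs are in Appendix A.

## 4 LIFTING AN EQUILIBRIUM IS A CALIBRATION PROBLEM

An abstract equilibrium predicts a continuation value for every ground row. The lift selects stage equilibria so that these predictions come true. Put
$$M_0=\kappa\ell/\eta^2,\qquad \rho_0=\min\{1,M_0w\},\qquad T=\lceil NC/\eta^2\rceil .$$
Call $s$ *heavy* if $\rho_0(s)=1$. Heavy states always belong to $X$.

**Step 1: sketch.** A *sketch* consists of:

- a set $Y\subseteq X$ that contains the heavy states and has $|Y|\le12M_0C$;
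- labels $y:Y\to\{0,\eta,\dots,1\}^N$;
- a tolerance $\alpha\in\{0,\eta,\dots,1\}$.

Its prediction $q(p)$ for a row $p$ is $\sum_{s\in Y}p(s)y(s)/\rho_0(s)$, clipped to $[0,1]^N$. We write $q(s,a)=q(P(\cdot|s,a))$. To sketch an $\hat\varepsilon$-MPE of $\hat G$, round $\hat\varepsilon$ up to $\alpha$, round the values, and thin $X$ at random as in Lemma 3.

**Step 2: menus.** The *menu* of a ground state $s$ is
$$\Xi(s)=\{x\in\Xi_\eta:\ \mathrm{reg}_s(x;q)\le\alpha+8\eta\}.$$
It is nonempty by Nash's theorem and (L). At a heavy state we keep only the first element, in a fixed order, with $|u_s(x;q)-y(s)|\le7\eta$. A sketch is *valid* if every heavy state has such an element. Let $\mathcal K(s)=\mathrm{conv}\{u_s(x;q):x\in\Xi(s)\}$.

**Step 3: calibration.** Start with the zero function $g:\mathcal S\to\mathbb R^N$ and repeat the following.

1. Let $f(s)$ be the Euclidean projection of $g(s)$ onto $\mathcal K(s)$.
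2. Find $p\in\mathcal R(X)$, a player $i$ and a sign $\sigma$ with $\sigma\,(q_i(p)-pf_i)>16\eta$. If there is none, halt.
3. Add $\eta\sigma\,p(s)/w(s)$ to $g_i(s)$, for every $s$.

**Step 4: purification.** Draw $x(s)\in\Xi(s)$ independently, so that $e(s)=u_s(x(s);q)$ has mean $f(s)$. Let
$$B_1=\{s:\max_a|Pf(s,a)-q(s,a)|>16\eta\},\qquad B_2=\{s:\max_a|P(e-f)(s,a)|>\eta\}.$$
Redraw until $w(B_2)\le\eta$ and $|p(e-f)|\le\eta$ for all $p\in\mathcal R(X)$. The draw is then fixed, so play needs no correlation device.

**Step 5: repair.** Outside $B_1\cup B_2$, set $\pi(s)=x(s)$. Inside, choose $\pi(s)\in\Xi_\eta$ with $\mathrm{reg}_s(\pi(s);Pe)\le2\eta$.

**Why the loop halts.** If it ran for $T$ rounds, its updates would certify that no selection from the menus meets the predictions. The sketch and the updates mention far fewer states than $X$ contains. The certificate would therefore remain valid on the sample. But on the sample, the abstract equilibrium is such a selection.

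## 5 COMPUTING STATIONARY EQUILIBRIA

Sketches are few enough to enumerate, so no solver for $\hat G$ is needed.

**Theorem 4 (Linear time).** *Let $C=C(G)$. A randomized algorithm performs*
$$\exp\Big(O\Big(\frac{NC\ell^2}{\varepsilon^2(1-\gamma)^2}+N^2A\ell\Big)\Big)\cdot|\mathcal S|^2$$
*arithmetic operations in expectation and outputs a list of $\varepsilon$-MPEs of $G$. With probability at least $1-\delta$, the payoff of every exact MPE is within $\varepsilon$ of the payoff of a listed profile.*

For fixed $N,A,C,\gamma,\varepsilon,\delta$, this is linear in the size of the transition table. In particular the list contains an $\varepsilon$-MPE whose average payoff across players is at least that of the best exact MPE, less $\varepsilon$. Since $C(G)\le|\mathcal S|$, the dependence on $C$ cannot be made polynomial unless PPAD has randomized polynomial-time algorithms (Daskalakis et al., 2023).

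**Profile-relative spread.** Definition 1 covers all joint actions. Following the passage from D0 to D1 in Anonymous (2027), we can restrict it to those that one deviator can bring about. Call $P(\cdot|s,a_i,\pi_{-i}(s))$ the *deviation rows* of $\pi$, and define
$$C(\pi)=\sum_{s'}\max_{s,i,a_i}P(s'|s,a_i,\pi_{-i}(s))\ \le\ C(G).$$
Joint actions that require two deviators may then have arbitrary transitions.

**Theorem 5 (One equilibrium of bounded spread suffices).** *Fix $N,A,C,\gamma,\varepsilon$. There is a randomized polynomial-time algorithm with the following guarantee. Given a game with rational data that has an exact MPE $\pi^\star$ with $C(\pi^\star)\le C$, it returns an $\varepsilon$-MPE with probability at least $2/3$. It is given neither $\pi^\star$ nor an envelope.*

## 6 RELATED WORK

**Abstraction and discretization.** Sandholm & Singh (2012), Ishibashi et al. (2025) and Anonymous (2027) bound the loss from a partition by distortions within its classes. Whitt (1980) and Nowak (1985) obtain approximate equilibria of general-sum games by discretizing the state space. Proposition 2 shows that partitions cannot in general reach the size of Theorem 1 if all their equilibria are to lift.

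**Sampling states.** The closest earlier result is that of Rust (1997), for one agent with Lipschitz densities. The spread is known in reinforcement learning as pushforward coverability (Xie & Jiang, 2021; Mhammedi et al., 2024). Under it, Krishnamurthy et al. (2025) show that a small tabular model can emulate the values of a fixed class of single-agent policies. Ni et al. (2023) learn equilibria of finite-horizon low-rank games, where backward induction is available. We know of no earlier sampling theorem for the stationary equilibria of general-sum games, and no approximation scheme for them under a density bound alone.

**Complexity.** Values of two-player zero-sum games can now be approximated in polynomial time, even without discounting (arXiv:2612.28612; see also Soleymani & Farina, 2026). Those results do not cover general sums. Daskalakis et al. (2024) avoid hardness in normal-form games by bounding the density of *deviations*. Our bound is on the dynamics, and deviations are free.

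**Borrowed tools.** The proofs combine several known ideas.

- Sampling in proportion to an envelope is sensitivity sampling (Langberg & Schulman, 2010).
- Using duality to show that a sample has no spurious solutions follows work on dense constraint satisfaction (Alon et al., 2003).
- Guessing labels on a sample and rounding a linear program is due to Arora et al. (1999).
- Step 3 is a dual form of the boosting argument behind weak regularity and multicalibration (Frieze & Kannan, 1999; Trevisan et al., 2009; Hébert-Johnson et al., 2018).
- Lemma 2 is a sample compression bound (Littlestone & Warmuth, 1986).
- Convexifying stage equilibrium payoffs, and purifying them through noise in the state, appear in existence proofs (Nowak & Raghavan, 1992; Duggan, 2012).

## 7 LIMITATIONS

Nearly deterministic games such as Markov Soccer have spread of order $|\mathcal S|$, and Theorem 1 does not compress them. The spread can grow exponentially in the number of persistent state variables. The procedures need transition probabilities, and a simulator alone is not enough. The lift reads the ground game. We match payoffs of approximate equilibria, which need not be close to those of exact ones. The constants and the powers of $\varepsilon$ and $1-\gamma$ are not optimized. Theorem 5 is an algorithmic result only, and we prove no profile-relative form of Theorem 1. We do not settle the question of the coarsest admissible partition raised by Anonymous (2027).

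## A PROOFS

### A.1 Two basic lemmas

Let $v:\mathcal S\to[0,1]^N$. Call $(\pi,v)$ an *$(\alpha,\beta)$-solution* if at every state
$$\mathrm{reg}_s(\pi(s);Pv)\le\alpha,\qquad |u_s(\pi(s);Pv)-v(s)|\le\beta .$$

**Lemma 1.** *If $(\pi,v)$ is an $(\alpha,\beta)$-solution, then $|V^\pi(s)-v(s)|\le\beta/(1-\gamma)$ for all $s$, and $\pi$ is an $(\alpha+2\beta)/(1-\gamma)$-MPE. If $\pi$ is an $\alpha$-MPE, then $(\pi,V^\pi)$ is an $(\alpha,0)$-solution.*

*Proof.* Against $\pi_{-i}$, player $i$'s evaluation and optimality operators are $\gamma$-contractions. They move $v_i$ by at most $\beta$ and $\alpha+\beta$ respectively. Their fixed points, $V_i^\pi$ and the best-response value, are therefore within $\beta/(1-\gamma)$ and $(\alpha+\beta)/(1-\gamma)$ of $v_i$. For the converse, deviating for one step is a particular deviation. □

**Lemma 2.** *Let $D\le\eta M/2$ be an integer. To each $Z\subseteq\mathcal S$ with $|Z|\le D$ attach, independently of $X$, at most $e^\Lambda$ subsets $B\subseteq\mathcal S$ and at most $e^\Lambda$ real functions $F$ with $|F|\le w$ and $\sum_s|F(s)|\le1$. Except with probability $3(1+MC)^De^{\Lambda-M\eta^2/10}$, every $F$ and $B$ attached to a set $Z\subseteq X$ satisfy*
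$$\Big|\sum_{s\in X}\frac{F(s)}{\rho(s)}-\sum_{s\in\mathcal S}F(s)\Big|\le\eta,\qquad B\cap X=\emptyset\ \Rightarrow\ w(B)\le\eta. \tag{1}$$

*Proof.* Fix $Z$ and condition on $Z\subseteq X$. The difference in (1) is $\sum_sF(s)(\mathbf 1[s\in X]/\rho(s)-1)$. Terms with $\rho(s)\in\{0,1\}$ vanish, and the others are at most $1/M$ in absolute value. The terms in $Z$ contribute at most $D/M\le\eta/2$. The remaining terms are independent and centered, with total variance at most $\sum_s|F(s)|/M\le1/M$. By Bernstein's inequality their sum exceeds $\eta/2$ in absolute value with probability at most $2e^{-M\eta^2/10}$.

If $w(B)>\eta$, the conditional probability that $X$ misses $B$ is at most $\prod_{s\in B}(1-\rho(s))\le e^{-M\eta}$.

Now sum over the attached objects and over $Z$, using
$$\sum_{|Z|\le D}\Pr[Z\subseteq X]\le\sum_{j\le D}\frac{(MC)^j}{j!}\le(1+MC)^D.\qquad\square$$

### A.2 The good event

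Cover $[0,1]^N$ by $\eta^{-N}$ closed cubes of side $\eta$. For each cube that contains the payoff of some profile, fix a *reference profile* $\pi^\circ$ minimizing $\max_s\mathrm{reg}_s(\pi(s);PV^\pi)$ among profiles with payoff in that cube. It exists by compactness and continuity.

A *record* is a valid sketch together with a sequence of at most $T$ updates $(p_t,i_t,\sigma_t)$. It is *based on* $Z$ if $Y\subseteq Z$ and every $p_t\in\mathcal R(Z)$. A record determines $q$, the sets $\mathcal K(s)$, the final $f$ and the set $B_1$, without further reference to $X$. A record with exactly $T$ updates also determines
$$F(s)=\max_{z\in\mathcal K(s)}\ \frac1T\sum_{t=1}^T\sigma_t\,p_t(s)\,z_{i_t}. \tag{2}$$
Here $|F|\le\bar p\le w$, where $\bar p=\frac1T\sum_tp_t$. Hence $\sum_s|F(s)|\le1$.

Let $D=\lfloor12M_0C\rfloor+T$. Every record based on $X$ is based on a subset of $X$ of size at most $D$. Attach to $Z$:

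- the functions $p$ and $p\cdot V_i^{\pi^\circ}$, for $p\in\mathcal R(Z)$, every player $i$ and every reference profile;
- the sets $B_1$ and functions (2) of all records based on $Z$.

Given $Z$, there are at most $2^D$ choices of $Y$. There are at most $(1+1/\eta)^{12NM_0C+1}$ choices of $(y,\alpha)$, and at most $(1+2N(1+D|\mathcal A|))^T$ update sequences. Since $\log(MC)=O(\ell+\log\kappa)$, we may take $\Lambda$ with
$$D\log(1+MC)+\Lambda=O\big(\kappa NC\ell(\ell+\log\kappa)/\eta^2\big).$$
On the other hand $M\eta^2=\kappa^3NC\ell^2/\eta^2$. For large $\kappa$, Lemma 2 therefore applies and fails with probability at most $\delta/2$. A Chernoff bound gives $\Pr[|X|>2MC]\le e^{-MC/3}\le\delta/2$.

The *good event* is that (1) holds for all these objects and $|X|\le2MC$. It has probability at least $1-\delta$. On it, every $p\in\mathcal R(X)$ and every $[0,1]^N$-valued function $v$ satisfy
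$$|\tilde p\mathbf 1-1|\le\eta,\qquad |\tilde pv-\hat pv|\le\eta. \tag{3}$$
In particular $\hat G$ is well defined. Since $M_0\eta^2=\kappa\ell$, a large $\kappa$ also ensures
$$N\big(|\mathcal A|C/\eta+1+2MC|\mathcal A|\big)\,e^{-M_0\eta^2/5}\le\tfrac18. \tag{4}$$

### A.3 The lift

**Lemma 3 (Sketching).** *On the good event, let $(\hat\pi,\hat v)$ be an $(\alpha,2\eta)$-solution of $\hat G$, with $\alpha\in\{0,\eta,\dots,1\}$. There is a valid sketch with tolerance $\alpha$ such that*

*(a) $|q(p)-\hat p\hat v|\le3\eta$ for all $p\in\mathcal R(X)$;*

*(b) for every $s\in X$, some point of $\mathcal K(s)$ is within $8\eta$ of $\hat v(s)$.*

*Proof.* Let $y$ be $\hat v$ rounded to the nearest multiples of $\eta$. By (3), $|\tilde py-\hat p\hat v|\le2\eta$. Keep each $s\in X$ in $Y$ independently with probability $\rho_0(s)/\rho(s)$. Heavy states are always kept.

Since $\rho_0/\rho\le M_0(w+1/M)$, we have $\mathbb E|Y|\le3M_0C$. So $|Y|\le12M_0C$ with probability at least $3/4$.

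Each coordinate of $\sum_{s\in Y}p(s)y(s)/\rho_0(s)$ has mean $\tilde py_i\le2$, and its random terms lie in $[0,1/M_0]$. By Bernstein's inequality it deviates by more than $\eta$ with probability at most $2e^{-M_0\eta^2/5}$. By (4), with probability at least $3/4$ this happens for no $p\in\mathcal R(X)$ and no $i$. Clipping only moves the sum closer to $\hat p\hat v$. Thus the size bound and (a) hold together with probability at least $1/2$. We redraw until they do.

For $s\in X$, let $x\in\Xi_\eta$ be a neighbor of $\hat\pi(s)$. By (a) and (L),
$$\mathrm{reg}_s(x;q)\le\alpha+6\eta+2\eta,\qquad |u_s(x;q)-\hat v(s)|\le2\eta+3\eta+\eta .$$
This proves (b) when $s$ is not heavy. When $s$ is heavy, it gives $|u_s(x;q)-y(s)|\le7\eta$, so the sketch is valid. The payoff of the retained element is within $7\eta$ of $y(s)$, hence within $8\eta$ of $\hat v(s)$. □

**Lemma 4 (Calibration).** *On the good event, for a sketch from Lemma 3, Step 3 halts after fewer than $T$ updates.*

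*Proof.* Define
$$\psi_s(h)=\max_{z\in\mathcal K(s)}\big(\langle h,z\rangle-\tfrac12\|z\|_2^2\big),\qquad \Psi(g)=\sum_sw(s)\psi_s(g(s)).$$
The gradient of $\psi_s$ is the projection onto $\mathcal K(s)$, which is 1-Lipschitz. An update $(p,i,\sigma)$ therefore increases $\Psi$ by at most
$$\eta\sigma\,pf_i+\frac{\eta^2}2\sum_s\frac{p(s)^2}{w(s)}\ \le\ \eta\big(\sigma q_i(p)-16\eta\big)+\frac{\eta^2}2 .$$
Suppose $T$ updates occur, and put $\bar q=\frac1T\sum_t\sigma_tq_{i_t}(p_t)$. Since $\Psi(0)\le0$, the resulting $g$ satisfies
$$\Psi(g)\le\eta T(\bar q-15\eta). \tag{5}$$

For a lower bound, $\|z\|_2^2\le N$ gives $\Psi(g)\ge\eta T\sum_sF(s)-NC/2$, with $F$ as in (2). By Lemma 3(b), every $s\in X$ has
$$F(s)\ge\frac1T\sum_t\sigma_tp_t(s)\hat v_{i_t}(s)-8\eta\,\bar p(s).$$
Divide by $\rho(s)$ and sum over $X$. By (3) and Lemma 3(a), $|\tilde p_t\hat v-q(p_t)|\le4\eta$. Hence
$$\sum_{s\in X}\frac{F(s)}{\rho(s)}\ge\bar q-4\eta-8\eta(1+\eta)\ge\bar q-13\eta .$$
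The record is based on $X$, so (1) gives $\sum_sF(s)\ge\bar q-14\eta$. Comparing with (5) yields $\eta^2T\le NC/2$. This contradicts the choice of $T$. □

**Lemma 5 (Purification and repair).** *Suppose that $|X|\le2MC$, that Step 3 halts for a valid sketch, and that $w(B_1)\le\eta$. Then each draw in Step 4 is accepted with probability at least $3/4$. The resulting $\pi$ is an $(\alpha+84\eta)/(1-\gamma)$-MPE of $G$, and*
$$|pV^\pi-q(p)|\le38\eta/(1-\gamma)\quad\text{for all }p\in\mathcal R(X).$$

*Proof.* At heavy states $e(s)$ is deterministic. Over the other states, every row has $\sum p(s)^2\le1/M_0$. Hoeffding's inequality gives
$$\Pr[|p(e-f)|>\eta]\le2Ne^{-2M_0\eta^2}.$$
Thus $\mathbb E\,w(B_2)\le2N|\mathcal A|Ce^{-2M_0\eta^2}$. Markov's inequality, a union bound over $\mathcal R(X)$ and (4) prove the first claim.

Let $B=B_1\cup B_2$, so $w(B)\le2\eta$. Define $v(s)=e(s)$ outside $B$ and $v(s)=u_s(\pi(s);Pe)$ inside. Since $p\le w$, every row satisfies $|pv-pe|\le2\eta$.

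For $s\in B$, (L) gives regret at most $6\eta$ and value error at most $2\eta$ against $Pv$. For $s\notin B$,
$$|Pv(s,a)-q(s,a)|\le2\eta+\eta+16\eta=19\eta ,$$
so the regret is at most $\alpha+8\eta+38\eta$ and the value error is at most $19\eta$. Thus $(\pi,v)$ is an $(\alpha+46\eta,19\eta)$-solution. Every $p\in\mathcal R(X)$ likewise has $|pv-q(p)|\le19\eta$. Lemma 1 gives both conclusions. □

### A.4 Transfer (Theorem 1)

Work on the good event.

*(i)* Round $\hat\varepsilon$ up to a multiple $\alpha$ of $\eta$. By Lemma 1, $(\hat\pi,\hat V^{\hat\pi})$ is an $(\alpha,0)$-solution of $\hat G$. Lemmas 3 and 4 give a sketch on which Step 3 halts after fewer than $T$ updates. Halting implies $B_1\cap X=\emptyset$, so (1) gives $w(B_1)\le\eta$.

By Lemma 5, $\pi$ is an $(\hat\varepsilon+85\eta)/(1-\gamma)$-MPE. With Lemma 3(a), the same lemma gives
$$|pV^\pi-\hat p\hat V^{\hat\pi}|\le41\eta/(1-\gamma)\le\varepsilon\quad\text{for }p\in\mathcal R(X).$$
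This covers both the payoff and the action values.

*(ii)* Let $\pi^\circ$ be the reference profile of a cube containing $J(\pi)$. By its choice and Lemma 1, $(\pi^\circ,V^{\pi^\circ})$ is an $(\hat\varepsilon,0)$-solution of $G$. By (1) and (3),
$$|\hat pV^{\pi^\circ}-pV^{\pi^\circ}|\le2\eta\quad\text{for }p\in\mathcal R(X). \tag{6}$$
By (L), this pair restricted to $X$ is an $(\hat\varepsilon+4\eta,2\eta)$-solution of $\hat G$. Lemma 1 makes its profile an $(\hat\varepsilon+8\eta)/(1-\gamma)$-MPE. Its payoff is within $\eta+2\eta+2\eta/(1-\gamma)\le\varepsilon$ of $J(\pi)$. □

### A.5 Linear time (Theorem 4)

Compute the least envelope and draw $X$. If $|X|>2MC$, return the empty list. Otherwise, for every valid sketch with $\alpha=4\eta$, run Step 3 for at most $T$ updates. If it halts with $w(B_1)\le\eta$, run Steps 4 and 5 and list the result. By Lemma 5, every listed profile is an $\varepsilon$-MPE.

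Suppose the good event holds, and let $\pi^\star$ be an exact MPE. As in A.4(ii), a reference profile with payoff within $\eta$ of $J(\pi^\star)$ gives a $(4\eta,2\eta)$-solution of $\hat G$. By Lemmas 3 and 4 and (1), a sketch of this solution produces a listed profile $\pi$. Lemma 5, Lemma 3(a) and (6) give
$$|J(\pi)-J(\pi^\star)|\le38\eta/(1-\gamma)+3\eta+2\eta+\eta\le\varepsilon .$$

There are $\exp(O(NC\ell^2/\eta^2))$ sketches, and $|\Xi_\eta|=\exp(O(NA\ell))$. A projection onto $\mathcal K(s)$, with its convex weights, is found by trying all affinely independent sets of at most $N+1$ menu payoffs. All other work for one sketch takes $|\mathcal S|^2\,\mathrm{poly}(M,|\mathcal A|,|\Xi_\eta|)$ expected operations. Multiplying these bounds gives the claim. □

### A.6 Profile-relative spread (Theorem 5)

Let $n=|\mathcal S|$, $k=\lceil C/\eta\rceil$ and $\xi=\eta/(k+1)$. Let $\mathcal D$ be the set of distributions $P(\cdot|s,a_i,x_{-i})$ with $x\in\Xi_\xi$. Then $|\mathcal D|=O(n)$. For a function $w\ge0$, define $\mathrm{leak}_w(p)=\sum_s(p(s)-w(s))^+$. Let $x^\star(s)\in\Xi_\xi$ be a neighbor of $\pi^\star(s)$.

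**An approximate envelope.** Start with $w^\star=0$. While some deviation row $p$ of $\pi^\star$ has $\mathrm{leak}_{w^\star}(p)>\eta$, replace $w^\star$ by $\max\{w^\star,p\}$. Each step adds more than $\eta$ to a mass that never exceeds $C$, so at most $k$ rows are used.

Let $w$ be the pointwise maximum of the corresponding rows of $x^\star$. Each row moves by at most $\xi$ in total variation. Hence $w$ has mass at most $C+1$, and every deviation row $p$ of $x^\star$ satisfies
$$\mathrm{leak}_w(p)\le\xi+\eta+k\xi=2\eta .$$

**The algorithm.** Try each $w$ of mass at most $C+1$ that is a maximum of at most $k$ members of $\mathcal D$. There are $O(n^k)$ such functions. Put $M_1=\lceil5\eta^{-2}\log(20N|\mathcal D|)\rceil$. Sample $Y$ with independent inclusion probabilities $\rho_1=\min\{1,M_1w\}$, and skip this $w$ if $|Y|>12M_1(C+1)$.

Try all labels $y:Y\to\{0,\eta,\dots,1\}^N$. There are polynomially many, because $|Y|=O(\log n)$. For $p\in\mathcal D$, let $p'=\min\{p,w\}$, and let $q(p)$ be $\sum_{s\in Y}p'(s)y(s)/\rho_1(s)$ clipped to $[0,1]^N$. Define
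$$U_{s,i}(a_i,x)=(1-\gamma)r_i(s,a_i,x_{-i})+\gamma q_i\big(P(\cdot|s,a_i,x_{-i})\big),$$
$$e_{s,i}(x)=\mathbb E_{a_i\sim x_i}U_{s,i}(a_i,x).$$

The menu at $s$ consists of those $x\in\Xi_\xi$ whose deviation rows at $s$ leak at most $2\eta$ and which satisfy $U_{s,i}(a_i,x)\le e_{s,i}(x)+10\eta$ for all $i,a_i$. Where $\rho_1(s)=1$, keep a single menu element with $|e_s(x)-y(s)|\le6\eta$. Skip $y$ if any menu is left empty.

By linear programming, look for distributions on the menus whose means $f(s)=\mathbb E\,e_s(x)$ satisfy
$$|p'f-q(p)|\le9\eta\quad\text{for all }p\in\mathcal D. \tag{7}$$
If they exist, draw $\pi(s)$ from them independently and put $v(s)=e_s(\pi(s))$. Return $\pi$ if $(\pi,v)$ is a $(34\eta,12\eta)$-solution. The running time is polynomial, and by Lemma 1 any returned profile is an $\varepsilon$-MPE.

**Success.** Take the $w$ constructed above, and let $y$ be $V=V^{\pi^\star}$ rounded to the nearest multiples of $\eta$. The size test fails with probability at most $1/12$. By Bernstein's inequality as in Lemma 3, except with probability $1/10$,
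$$|q(p)-p'V|\le2\eta\quad\text{for all }p\in\mathcal D .$$

On the deviation rows of $x^\star$ this gives $|q(p)-pV|\le4\eta$. Since $\pi^\star$ is an exact MPE and $\xi\le\eta$,
$$U_{s,i}(a_i,x^\star(s))\le V_i(s)+5\eta,\qquad |e_s(x^\star(s))-V(s)|\le5\eta .$$
So $x^\star(s)$ passes all the menu tests. Every final menu therefore has an element $x$ with $|e_s(x)-V(s)|\le7\eta$, and these elements satisfy (7).

For any solution of (7), Hoeffding's inequality as in Lemma 5 gives $|p'v-p'f|\le\eta$ for all $p\in\mathcal D$, except with probability $1/10$. The deviation rows of $\pi$ leak at most $2\eta$, so they satisfy $|pv-q(p)|\le12\eta$. The value error is then at most $12\eta$, and the regret is at most $10\eta+24\eta$. The algorithm thus returns a profile with probability at least $1-\frac1{12}-\frac15>\frac23$. □

### A.7 Partitions (Proposition 2)

Two random $K/2$-subsets of $[K]$ share more than $K/3$ elements with probability at most $e^{-K/36}$. Hence, for some $c>0$, there is a family $\mathcal U$ of at least $2^{cK}$ such sets with pairwise intersections of size at most $K/3$.

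**The game.** It has absorbing states $b_1,\dots,b_K,o$, and a state $t_U$ for each $U\in\mathcal U$. The initial distribution is uniform on the states $t_U$.

At $t_U$, player 1 chooses *in*, which leads uniformly to $\{b_j:j\in U\}$, or *out*, which leads to $o$. Each absorbing state has its own label, and all the $t_U$ share one further label. Player 2 chooses a label and a bit. Her action does not affect transitions. She earns 1 if her label matches the state's label, and 0 otherwise. Player 1 earns the bit at $b_j$, earns $5/6$ at $o$, and earns 0 at $t_U$. The spread is $K+2$.

**Small partitions fail.** Suppose a class contains two states with different labels. Under any copied profile, player 2 misses the label with probability at least $1/2$ at one of them. She gains at least $1/4$ by correcting it, so every abstract MPE fails to lift.

Otherwise the absorbing states are singletons, and some class contains $t_U$ and $t_{U'}$ with $U\ne U'$. Let player 2 use the correct labels and the bit $\mathbf 1[j\in U]$ at $b_j$. Let player 1 best respond in the abstract game. This is an exact abstract MPE.

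In $G$, *in* is better than *out* by $1/12$ at $t_U$, and worse by at least $1/12$ at $t_{U'}$. Any common mixed action loses at least $1/24$ at one of the two states. □

### A.8 Restrictions (Proposition 3)

**A graph.** We use a standard random construction. Draw $dK$ edges on $[K]$, with $d=200$, each an independent uniform pair of distinct vertices. For large $K$, a given cut contains each edge with probability at most $0.55$. By Hoeffding's inequality, some cut contains more than $0.6$ of the edges with probability at most $2^Ke^{-K}$.

For a small constant $c>0$, the probability that some set of $t\le2cK$ vertices spans at least $3t/2$ edges is at most
$$\sum_{2\le t\le2cK}\Big(\frac{eK}t\Big)^t\Big(\frac{edt}K\Big)^{3t/2}\le\sum_{t\ge2}4^{-t}.$$
Fix a multigraph that avoids both events. Every nonempty subgraph on at most $2cK$ vertices has a vertex of degree at most 2, so every such subgraph is 3-colorable. Replace each edge by two opposite arcs.

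**The game.** It has an initial root, $K$ disjoint copies of the arc set, and absorbing states $b_1,\dots,b_K$.

- At the root, rewards are 0. Player 2 chooses a copy, and play moves to a uniform arc of that copy.
- At an arc $(j,j')$, player 1 chooses *in*, with rewards $(0,1)$ and successor $b_j$, or *out*, with rewards $(3/4,0)$ and successor $b_{j'}$.
- At $b_j$, player 2 chooses a bit. Player 1 earns the bit and player 2 earns 0.

The spread is $2K+1$. Player 2's payoff is $\frac14\Pr[\textit{in}]$. With $v_j=V_1^\pi(b_j)$, the advantage of *in* at $(j,j')$ is $\frac12(v_j-v_{j'}-\frac34)$.

**Ground equilibria.** If $v_j-v_{j'}\le1/2$, then *in* loses at least $1/8$. A $\frac1{400}$-MPE plays it there with probability at most $0.02$. Every other arc leaves the set $\{j:v_j>1/2\}$, so the other arcs form at most a $0.3$ fraction of each copy. Player 2's payoff is therefore at most $0.08$.

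**Small restrictions.** A restriction with fewer than $cK^2$ states keeps fewer than $cK$ arcs of some copy. Color their endpoints properly with three colors. For some color, the arcs with a tail of that color have probability at least $1/3$ under the restricted row from the root into this copy. Set the bit to 1 on that color and to 0 elsewhere. Then *in* is strictly better at all these arcs.

Let player 1 best respond at every arc, and let player 2 choose her best copy at the root. The bits do not affect her payoff against a fixed strategy of player 1, so this is an exact MPE of the restriction. Her payoff is at least $\frac1{12}>0.08+\frac1{400}$. □
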